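# A SHORT PROOF OF THE CONSISTENCY OF NONPARAMETRIC CLASSIFICATION IN COGNITIVE DIAGNOSIS

Claude

*Autonomous unpublished manuscript*

The nonparametric classifier for cognitive diagnosis selects the attribute pattern whose ideal responses are nearest to the observed responses in Hamming distance. A short proof of the consistency theorem of Wang and Douglas (2015) is given, using only Markov's inequality and a union bound. It assumes a fixed number of attributes and conditionally independent responses, each departing from its ideal value with probability bounded away from, and below, one half. The number $n_J$ of items separating the two closest patterns on a $J$-item test must tend to infinity, but may do so at any rate. The same bound gives simultaneous consistency for $N$ subjects when $\log N=o(n_J)$, and no weaker condition on $N$ suffices for all such models. Counterexamples show that the published condition $\log N=o(J)$ is not enough, and that the penalty condition for the Reduced RUM must refer to an attribute the subject lacks.

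Key words: cognitive diagnosis, nonparametric classification, consistency, Hamming distance.

## 1. Introduction

A cognitive diagnostic test is meant to reveal which skills a subject has mastered. The classifier of Chiu and Douglas (2013) does this without estimating item parameters, and its main theoretical support is Theorem 1 of Wang and Douglas (2015). That theorem says that a subject is correctly classified with probability tending to 1, provided that slips and guesses have probabilities bounded away from, and below, one half and that every two patterns are separated by more and more items. This paper proves the theorem by computing the expectation of a single product.

Two published statements need care. The condition for the Reduced RUM must be read as it is used in the original proof, because the theorem is false under the weakest reading of its wording. The companion theorem on simultaneous consistency is false as printed, and we prove it under the exact condition it requires. The models and the earlier work are reviewed first.

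### 1.1. Cognitive Diagnostic Models

Consider $N$ subjects, $J$ items, and $K$ binary attributes. Subject $i$ has attribute pattern $\boldsymbol\alpha_i\in\{0,1\}^K$ and response vector $\mathbf Y_i\in\{0,1\}^J$. The Q-matrix (Tatsuoka, 1985) has $q_{jk}=1$ when item $j$ requires attribute $k$, and we write $B_j=\{k\mid q_{jk}=1\}$. The ideal response of a pattern $\boldsymbol\beta$ to item $j$ is $\eta_j(\boldsymbol\beta)=\prod_{k\in B_j}\beta_k$. We call $Y_{ij}$ a *deviation* if $Y_{ij}\ne\eta_j(\boldsymbol\alpha_i)$.

In the DINA model (Junker & Sijtsma, 2001), deviations are governed by a slipping and a guessing parameter for each item,

$$P(Y_{ij}=1)=(1-s_j)^{\eta_j(\boldsymbol\alpha_i)}\,g_j^{1-\eta_j(\boldsymbol\alpha_i)}.$$

The NIDA model (Maris, 1999) attaches these parameters to the attributes instead,

$$P(Y_{ij}=1)=\prod_{k\in B_j}(1-s_k)^{\alpha_{ik}}\,g_k^{1-\alpha_{ik}}.$$

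The Reduced RUM (Hartz, Roussos, Henson, & Templin, 2005) multiplies a baseline probability by a penalty for each missing attribute,

$$P(Y_{ij}=1)=\pi_j^*\prod_{k\in B_j}(r_{jk}^*)^{1-\alpha_{ik}}.$$

All parameters lie in $[0,1]$, and all probabilities in this paper are conditional on the true attribute patterns.

### 1.2. Nonparametric Classification for Cognitive Diagnosis

The estimator $\hat{\boldsymbol\alpha}_i$ of Chiu and Douglas (2013) is a pattern $\boldsymbol\beta\in\{0,1\}^K$ that minimizes

$$D(\mathbf Y_i,\boldsymbol\beta)=\sum_{j=1}^J|Y_{ij}-\eta_j(\boldsymbol\beta)|. \tag{1}$$

Ties may be broken in any way.

Wang and Douglas (2015) approach consistency through three propositions. These show that the true pattern minimizes the expected distance, that the gaps between expected distances diverge, and, by the inequality of Hoeffding (1963), that all distances lie within $\varepsilon J$ of their expectations with high probability. An argument by contradiction then combines the three. That last step needs gaps of order $J$, which is more than the stated conditions provide.

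Later theory has mainly concerned methods whose class centers are estimated from data. Chiu and Köhn (2019) proved consistency of the general nonparametric classifier, given a consistent initial classification. Ma, de la Torre, and Xu (2023) treated general loss functions, assuming separation of order $J$. Cui, Liu, and Xu (2025) removed the need for a consistent start, allowed slower separation, and bounded the proportion of misclassified subjects as $N$ and $J$ grow together. These results concern other estimators and rely on large samples.

The ideas used here are classical and come from outside psychometrics. Minimizing (1) is minimum distance decoding, with the ideal response patterns as codewords. When all deviation probabilities are equal, inequality (2) below is the union–Bhattacharyya bound for the binary symmetric channel (see Sason & Shamai, 2006). The product in our proof is the capital of a gambler who stakes a fixed fraction on each item (Kelly, 1956). Applying Markov's inequality to it is a form of the method of Chernoff (1952), and Waudby-Smith and Ramdas (2024) develop such betting arguments in general. The contribution of this paper is to show that this one calculation replaces the whole consistency argument, and to determine the conditions under which the published statements hold.

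## 2. Consistent Classification Theory

The true pattern will be compared with one rival at a time, using only the items on which their ideal responses differ. We list the conditions and then give the proofs.

### 2.1. Assumptions and Conditions

Throughout, $K$ and $\delta\in(0,0.5)$ are fixed, and $N$ may depend on $J$. The labels follow Wang and Douglas (2015).

**Assumption 1.** Different subjects respond independently.

**Assumption 2.** Given $\boldsymbol\alpha_i$, the responses $Y_{i1},\ldots,Y_{iJ}$ are independent.

**Condition (a.1).** Under the DINA model, $s_j<0.5-\delta$ and $g_j<0.5-\delta$ for every $j$.

**Condition (a.2).** Under the NIDA model, $g_k<0.5-\delta$ for every $k$, and $\prod_{k\in B_j}(1-s_k)>0.5+\delta$ for every $j$.

**Condition (a.3).** Under the Reduced RUM, $\pi_j^*>0.5+\delta$ for every $j$. Whenever the subject lacks an attribute in $B_j$, we have $r_{jk}^*<0.5-\delta$ for some $k\in B_j$ that the subject lacks.

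**Condition (a′).** Under an arbitrary model, every deviation probability $p_{ij}=P\big(Y_{ij}\neq\eta_j(\boldsymbol\alpha_i)\big)$ is at most $0.5-\delta$.

Let $A(\boldsymbol\beta,\boldsymbol\gamma)=\{j\le J\mid\eta_j(\boldsymbol\beta)\ne\eta_j(\boldsymbol\gamma)\}$ be the set of items that separate two patterns, and let

$$n_J=\min_{\boldsymbol\beta\ne\boldsymbol\gamma}\operatorname{Card}A(\boldsymbol\beta,\boldsymbol\gamma).$$

**Condition (b).** $n_J\to\infty$ as $J\to\infty$.

**Condition (c′).** $\log N=o(n_J)$ as $J\to\infty$.

Only Conditions (a.3) and (c′) differ in substance from the published wording. The printed Condition (a.3) says "for some $k\in B_j$", but the original proof applies it to an attribute the subject lacks, and we have made this explicit. The printed Condition (c) requires $Ne^{-2J\varepsilon^2}\to0$ for every $\varepsilon>0$, which is equivalent to $\log N=o(J)$. It coincides with Condition (c′) whenever $\liminf n_J/J>0$. Section 3 shows that both changes are needed.

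### 2.2. Asymptotic Results

One observation disposes of the three parametric models.

**Proposition 1.** *Each of Conditions (a.1), (a.2), and (a.3), under its own model, implies Condition (a′).*

*Proof:* In the DINA model, $p_{ij}$ is $s_j$ or $g_j$. In the other two models, if $\eta_j(\boldsymbol\alpha_i)=1$, then $P(Y_{ij}=1)$ is $\prod_{k\in B_j}(1-s_k)$ or $\pi_j^*$, which exceeds $0.5+\delta$. If $\eta_j(\boldsymbol\alpha_i)=0$, then $P(Y_{ij}=1)$ is a product of numbers in $[0,1]$, one of which is a $g_k$ or $r_{jk}^*$ below $0.5-\delta$. □

We can now prove the main theorem. Put $\rho=\sqrt{1-4\delta^2}$, so that $0<\rho<1$.

**Theorem 1.** *Under Assumption 2 and Condition (a′), and in particular under any of the three models with its condition,*

$$P(\hat{\boldsymbol\alpha}_i\ne\boldsymbol\alpha_i)\le(2^K-1)\,\rho^{\,n_J}. \tag{2}$$

*If Condition (b) also holds, then $\lim_{J\to\infty}P(\hat{\boldsymbol\alpha}_i=\boldsymbol\alpha_i)=1$.*

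*Proof:* Fix a rival $\boldsymbol\beta\ne\boldsymbol\alpha_i$, and let $A=A(\boldsymbol\alpha_i,\boldsymbol\beta)$ have $n\ge n_J$ items. Items outside $A$ contribute equally to the two distances, and a response in $A$ agrees with $\boldsymbol\beta$ exactly when it is a deviation. So $\boldsymbol\beta$ can be selected only if at least half of the responses in $A$ are deviations.

Let $W$ be the product, over $j\in A$, of $1+2\delta$ if $Y_{ij}$ is a deviation and $1-2\delta$ if it is not. The factors are positive and independent, with means $1-2\delta+4\delta p_{ij}\le1-4\delta^2=\rho^2$. Hence $E[W]\le\rho^{2n}$. If at least half of the responses in $A$ are deviations, then $W\ge(1+2\delta)^{n/2}(1-2\delta)^{n/2}=\rho^n$. By Markov's inequality,

$$P(\text{at least half of the responses in }A\text{ are deviations})\le\frac{E[W]}{\rho^n}\le\rho^n. \tag{3}$$

Summing over the $2^K-1$ rivals gives (2), and the right side of (2) tends to 0 under Condition (b). □

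This completes the proof of the main theorem. The remaining results recover its companions. For almost sure convergence, we take the tests to be *nested*: the test of length $J$ consists of the first $J$ items of one infinite sequence, and the sample consists of the first $N$ subjects of one sequence.

**Corollary 1.** *For nested tests, under Assumption 2 and Conditions (a′) and (b), with probability 1 we have $\hat{\boldsymbol\alpha}_i=\boldsymbol\alpha_i$ for all sufficiently large $J$.*

*Proof:* For $\boldsymbol\beta\ne\boldsymbol\alpha_i$, let $F(i,\boldsymbol\beta,n)$ be the event that subject $i$ deviates on at least half of the first $n$ items separating $\boldsymbol\alpha_i$ from $\boldsymbol\beta$. By (3) it has probability at most $\rho^n$. By the Borel–Cantelli lemma, almost surely only finitely many of these events occur. An error at length $J$ forces one of them with $n\ge n_J$, and $n_J\to\infty$. □

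Simultaneous consistency needs only one more union bound.

**Theorem 2.** *Under Assumption 2 and Conditions (a′), (b), and (c′),*

$$\lim_{J\to\infty}P\left(\bigcap_{i=1}^N\{\hat{\boldsymbol\alpha}_i=\boldsymbol\alpha_i\}\right)=1.$$

*In particular, the printed Condition (c) may replace (c′) when $\liminf n_J/J>0$.*

*Proof:* By (2), the probability that some subject is misclassified is at most $2^KN\rho^{\,n_J}=2^K\exp\{n_J(\log\rho+o(1))\}$, which tends to 0. □

**Corollary 2.** *For nested tests, under the assumptions of Theorem 2, with probability 1 all $N$ subjects are correctly classified for all sufficiently large $J$.*

*Proof:* Consider the events $F(i,\boldsymbol\beta,n)$ with $i\le\rho^{-n/2}$. Their probabilities sum to at most $2^K\sum_n\rho^{n/2}<\infty$, so almost surely only finitely many occur. For large $J$, Condition (c′) gives $N\le\rho^{-n_J/2}$. An error for any $i\le N$ then forces one of these events with $n\ge n_J$, and $n_J\to\infty$. □

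Finally, we show that Condition (c′) cannot be weakened. Theorem 2 therefore covers every sequence of Q-matrices and sample sizes for which the printed theorem is true.

**Theorem 3.** *Suppose that the Q-matrices satisfy Condition (b) and the sample sizes violate Condition (c′). Then there are a DINA model satisfying Assumptions 1 and 2 and Condition (a.1), for some $\delta$, and a pattern $\boldsymbol\gamma$ such that, when every subject has pattern $\boldsymbol\gamma$,*

$$\liminf_{J\to\infty}P\left(\bigcap_{i=1}^N\{\hat{\boldsymbol\alpha}_i=\boldsymbol\alpha_i\}\right)=0.$$

*Proof:* For some $c>0$, we have $N\ge e^{cn_J}$ for infinitely many $J$. For infinitely many of these, the same pair $\boldsymbol\gamma\ne\boldsymbol\beta$ has $\operatorname{Card}A(\boldsymbol\gamma,\boldsymbol\beta)=n_J\ge1$. Restrict attention to those $J$, and write $n=n_J$. Set every slipping and guessing parameter equal to $p=e^{-c/2}/2<0.5$.

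Each of the $2^n$ response patterns on $A(\boldsymbol\gamma,\boldsymbol\beta)$ has probability at least $p^n$. At most half of them have exactly $n/2$ deviations, because changing the first response maps such patterns one-to-one to patterns with a different count. By symmetry, half of the rest have more than $n/2$ deviations. Each subject is therefore strictly closer to $\boldsymbol\beta$ than to $\boldsymbol\gamma$ with probability at least $(2p)^n/4=e^{-cn/2}/4$. By Assumption 1, the probability that all subjects are correctly classified is at most

$$\exp\big(-Ne^{-cn/2}/4\big)\le\exp\big(-e^{cn/2}/4\big)\to0.\qquad\square$$

## 3. Numerical Examples

### 3.1. Design

Two examples show why the printed Conditions (a.3) and (c) cannot be retained literally. Both have $K=2$ and satisfy Assumptions 1 and 2 and Condition (b). Neither requires simulation.

The first has $J=3t$ items, with $t$ copies of each of the rows $(1,0)$, $(0,1)$, and $(1,1)$. Responses follow the Reduced RUM with $\pi_j^*=0.9$. All penalties equal $0.4$, except that $r_{j2}^*=0.9$ on the items with row $(1,1)$. With $\delta=0.05$, every item has some required attribute whose penalty is below $0.5-\delta$.

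In the second, item $j$ has row $(0,1)$ if $j\in\{4,16,64,\ldots\}$ and row $(1,0)$ otherwise, so that $n_J=\lfloor\log_4J\rfloor$. Responses follow the DINA model with $s_j=g_j=0.25$, and $N=J^2$. Condition (a.1) holds with $\delta=0.2$, and the printed Condition (c) holds as well.

### 3.2. Results

In the first example, take $\boldsymbol\alpha_i=(1,0)$ and $\boldsymbol\beta=(1,1)$. These are separated by the items with rows $(0,1)$ and $(1,1)$, on which the deviation probabilities are $0.36$ and $0.81$. The difference $D(\mathbf Y_i,\boldsymbol\beta)-D(\mathbf Y_i,\boldsymbol\alpha_i)$ has mean $(0.28-0.62)t=-0.34t$ and variance at most $2t$. By Chebyshev's inequality it is negative with probability tending to 1, so $P(\hat{\boldsymbol\alpha}_i=\boldsymbol\alpha_i)\to0$. A small penalty parameter on an attribute the subject already has is thus not enough for consistency.

In the second example, let $J\ge4$. A subject deviates on all $n_J$ items with row $(0,1)$ with probability $4^{-n_J}\ge1/J$, and is then misclassified. The probability that the whole sample is correctly classified is at most $(1-1/J)^{J^2}\le e^{-J}$. This contradicts Theorem 2 and Corollary 2 of Wang and Douglas (2015) as printed.

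Each individual subject in the second example is nevertheless classified consistently, by Theorem 1 above. The expected distances to the true pattern and to its nearest rival differ by only $n_J/2$, so an argument with tolerance $\varepsilon J$ cannot reach this case.

## 4. Discussion

The proof is short because it never estimates the distances themselves. A rival can win only by a majority vote among the items that separate it from the true pattern, and one product bounds the chance of that vote. There is no need for a uniform law of large numbers, a cited exponential inequality, or an argument by contradiction. Little more can be removed. For $K=1$, Theorem 1 is the large-jury form of Condorcet's theorem for voters of unequal competence (see Owen, Grofman, & Feld, 1989), so every proof must contain a law of large numbers of this kind.

Standard inequalities could also be applied to the separating items in place of the calculation of $E[W]$. Chebyshev's inequality gives $1/(4\delta^2n)$ in (3), which is enough for consistency of one subject but not for Theorem 2. Hoeffding's inequality gives $e^{-2\delta^2n}$, which is larger than $\rho^n$, and its own proof requires a bound on a moment generating function and an optimization. The product $W$ gives the sharper bound by arithmetic alone.

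The argument also shows how little is needed of individual items. By the inequality of arithmetic and geometric means, $E[W]\le\rho^{2n}$ holds as soon as the $p_{ij}$ average at most $0.5-\delta$ over $A$. Theorem 1 thus remains valid for a misspecified Q-matrix, provided that this average condition holds for every rival and Condition (b) holds, both computed from the matrix actually used. This gives one sufficient condition for the robustness that Wang and Douglas (2015) conjectured from their simulations.
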